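# The Price of a Fixed Normalizer: Pointwise Losses Need the Whole Embedding Table to Replace Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise contrastive estimation (NCE) and binary cross-entropy avoid the full softmax by treating its normalizing term as a constant. They rely on the network to absorb the difference. This is known to fail for some rigid parameterizations, which leaves open whether a moderately larger network always suffices.

We show that it does not, whatever the architecture. Consider $N$ items and data that a $d$-dimensional inner-product model ranks perfectly. To guarantee nontrivial NDCG@$k$ under NCE, the network that scores a *single* item must have access to $\tilde\Theta(Nd)$ parameter bits, as many as the entire embedding table. With $N^\beta$ shared bits and embeddings of about the original size, the best worst-case rank of the target is $N^{1-\beta+o(1)}$. Neither more negatives nor a tuned or learned normalizer changes this, whereas sampled softmax succeeds with one negative. We also prove lower bounds on the likelihood lost to approximate self-normalization, including for random Gaussian catalogs.

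## 1 Introduction

A recommender trained with cross-entropy (CE) must sum over the whole catalog for every query. There are two common ways to avoid the sum. Sampled softmax compares the target with a few other items. Pointwise losses, such as NCE [7] and binary cross-entropy (BCE), compare each item with a fixed threshold. For them to work, the model must *self-normalize*: it has to subtract the logarithm of the normalizing term by itself.

Xu et al. [19] showed that the choice of loss can reverse the outcome of a comparison between conventional and LLM-based recommenders. They proposed one substitute for CE of each kind: scaled cross-entropy (SCE), and NCE with a tuned constant. SCE was reliable, while NCE was competitive for some encoders and clearly worse for others. Their observation raises a basic question. *How large must a network be before a pointwise loss can safely replace cross-entropy?*

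We answer it without any assumption on the architecture. Our findings are as follows.

- **The network must be as large as the embedding table.** If one score depends on fewer than about $Nd/\log^3N$ parameter bits, there is a linearly separable task on which minimizing NCE drives NDCG@$k$ close to zero. In the other direction, $O(Nd\log N)$ bits suffice.

- **Below this size, the target falls polynomially far down the list.** With $N^\beta$ shared bits and $d^{1+o(1)}$ bits per item, we prove matching bounds of $N^{1-\beta+o(1)}$ on its rank. Any polynomial enlargement of the item embeddings still leaves the rank polynomial in $N$.

- **The obstacle does not need adversarial embeddings.** It also arises for Gaussian catalogs when a query mixes several items. By contrast, if the items and the query are all independent, self-normalization costs at most one nat.

## 2 Related Work

**Recommendation losses** are often justified as bounds on ranking metrics. Bruch et al. [3] did this for CE, and Xu et al. [19, 20] for its sampled versions. Pu et al. [16] analyze the wider softmax family. SASRec [9] was introduced with BCE, and Petrov and Macdonald [15] improved it with a reweighted loss, gBCE. Our lower bound covers both.

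**Self-normalization** was observed empirically by Mnih and Teh [12]. Goldberger and Melamud [6] relate it to the quality of a low-rank approximation. The closest works are the following two.

1. Ma and Collins [10] prove that binary NCE is consistent if the model can absorb the normalizer, and that ranking-based NCE needs no such assumption. Their counterexample has two queries, so one bias per query repairs it.
2. Andreas et al. [1] bound the likelihood cost of self-normalizing a log-linear model from above, and construct a model whose normalizer has high variance. They ask for lower bounds on the likelihood cost, and whether hard distributions are rare.

Our bounds allow arbitrary reparameterization and enlargement of the model, and they apply to ranking as well as likelihood.

**Capacity bounds** are known for particular model classes. Daniely et al. [5] compare linear one-versus-all and multiclass predictors. Bangachev et al. [2] study the sigmoid loss with free query embeddings, and Rozonoyer et al. [17] study autoregressive rankers with unlimited encoders. Neither of the latter two settings charges for the encoder. Bit-counting bounds for factual recall [13] and attention caches [8] concern the *total* memory. Here the total memory is ample, since the same model ranks perfectly under CE. Our entropy argument comes from bounded-storage cryptography [11, 14], and our upper bound uses random sampling in the manner of Clarkson and Shor [4].

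## 3 Preliminaries

The catalog $\mathcal I$ has $N\ge6$ items, and logarithms are natural unless marked. A *task* is a distribution of pairs $(q,v_+)$, with query $q\in\{-1,0,1\}^d$ and target $v_+\in\mathcal I$. Given scores $s_v=s(q,v)$, put

$$r_+=|\{v:s_v\ge s_{v_+}\}|,\qquad Z=\sum_v e^{s_v},\qquad p_s(v\mid q)=e^{s_v}/Z .$$

The reciprocal rank is $\mathrm{RR}=1/r_+$, and NDCG@$k\le$ HR@$k=\mathbb P(r_+\le k)$.

**Linear models.** A *linear model* has $s_v=\langle q,e_v\rangle$, where the entries of $e_v$ are multiples of $1/N$ of absolute value at most $N^3$. An entry takes $b=\lceil\log_2(2N^4+1)\rceil$ bits. A task is *separable* if some integer embeddings with entries at most $N^2$ in absolute value give $r_+=1$ almost surely.

**General models.** An *$(S,D)$-model* has the form

$$s_\theta(q,v)=F(q,v,w,z_v),\qquad w\in\{0,1\}^S,\quad z_v\in\{0,1\}^D .$$

Here $F$ is any fixed real-valued function, and $\theta$ consists of the shared parameters $w$ and the item parameters $z_v$. We assume $D\ge d$.

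This covers two-tower networks and cross-encoders of any depth. It covers a learned normalizer $c(q)$, whose parameters belong to $w$. It also covers encoders that look up the embeddings of a history: write $q$ as a history of length $d$ over three fixed items, and count those three embeddings as shared.

**Losses.** Negatives $v_1,\dots,v_K$ are independent and uniform on $\mathcal I$. We have $\ell_{\rm CE}=-\log p_s(v_+\mid q)$ and, for $\alpha\ge1$,

$$\ell_{\rm SCE}=\log\Big(1+\alpha\sum_{i=1}^K e^{s_{v_i}-s_{v_+}}\Big).$$

Sampled softmax is the case $\alpha=1$, and BPR is the case $\alpha=K=1$.

Let $\phi(x)=\log(1+e^x)$, $\lambda=K/N$ and $s'_v=s_v-c-\log\lambda$. The expected NCE loss is

$$L_{K,c}(s)=\mathbb E\Big[\phi(-s'_{v_+})+\lambda\sum_v\phi(s'_v)\Big].\tag{1}$$

We allow real $K\in[1,N]$ and $|c|\le N$. Negative sampling (NEG) takes $c=\log(N/K)$, and BCE is NEG with $K=1$. Weighting the positive term of NEG by a factor in $[K/N,1]$, as gBCE does, gives a multiple of NEG with a larger $K$.

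**Table 1.** Worst-case rank on separable tasks, for the best architecture with $db$ bits per item that contains the linear models. The regime is that of Corollary 1(b), and ranks are geometric means.

| Loss | Shared bits | Rank of the target |
|---|---|---|
| CE, SCE, BPR | $0$ | $1+o(1)$ |
| NCE, NEG, BCE, gBCE | $N^\beta$, $0\le\beta<1$ | $N^{1-\beta+o(1)}$ |
| NCE, NEG, BCE, gBCE | $4Ndb$ | $1+o(1)$ |

## 4 The Role of the Normalizing Term in Ranking

All proofs are in Appendix A.

### 4.1 Losses That Compare Items

We first record that separable tasks are easy for CE and SCE. This is an elementary analogue of the consistency theorem of [10].

**Proposition 1.** *Let $K\le N$. On a separable task, any scorer whose expected SCE loss is at most that of the best linear model satisfies*
$$\mathbb P(r_+>1)\le2\alpha N^3e^{-N}.$$
*The same holds for CE, with $\alpha=1$.*

### 4.2 NCE with Limited Memory

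Under NCE, the same hypothesis forces a poor ranking.

**Theorem 1.** *Let $J\ge4$ and $h\ge1$ be integers, let $T$ be a positive multiple of $J$, and put $\delta=1/(4032J^4\log N)$. Suppose that*

$$d\ge2T\log_2N,\qquad N\ge\Big(1+\frac SD\Big)\Big(\frac{2304\,hTD}{\delta^3d}\Big)^h.\tag{2}$$

*For every $(S,D)$-model and every set $\Gamma$ of at most $2^D$ pairs $(K,c)$, there is a separable task with the following property. If $(K,c)\in\Gamma$ and $L_{K,c}(s_\theta)$ is at most $1+\delta/3$ times the loss of the best linear model, then*

$$\mathbb P\Big(r_+\le\frac{T^h}{2J}\Big)\le\frac3J .$$

If the architecture can represent all linear models, every NCE minimizer meets the condition on the loss. The set $\Gamma$ allows a search over exponentially many hyperparameter values after the task has been fixed.

**Corollary 1.** *The conclusion of Theorem 1 can take either of the following forms.*

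*(a) For all $k$ and $\varepsilon>0$ there is a constant $C$ such that NDCG@$k\le\varepsilon$, provided that*
$$d\ge C\log N,\qquad S+D\le\frac{Nd}{C\log^3N}.$$

*(b) Let $N\to\infty$ with $(\log N)^{\omega(1)}\le d\le N^{o(1)}$, $S=N^{\beta+o(1)}$ and $D=d^{\nu+o(1)}$, where $0\le\beta<1\le\nu$. Then, with probability $1-o(1)$,*
$$r_+\ge N^{(1-\beta)/\nu-o(1)}.$$

Three ideas drive the proof.

1. A query names a set of candidates. Their true scores contain a random common shift, so one score alone says almost nothing about which candidate wins.
2. The scores are encrypted with a key that is spread across the embedding table. Each item can decrypt its own score through an inner product, but not the scores of its competitors. A product construction gives $T^h$ such candidates from only $hT$ encrypted numbers.
3. NCE then rewards an accurate estimate of each candidate's *prior* chance of winning. This prior is slightly non-uniform, and it takes over the ranking.

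### 4.3 A Matching Upper Bound

Xu et al. [19] bound ranking metrics by NCE with a probability that depends on the scores. We need an unconditional bound. Define

$$\Psi(\rho)=\log(1+\rho)+\rho\log(1+1/\rho).$$

**Proposition 2.** *For every task and scorer, $L_{K,c}(s)\ge\Psi\big(\lambda\exp\mathbb E[-\log\mathrm{RR}]\big)$.*

Since $\Psi$ is increasing, one parameter setting with small loss controls the ranking of all minimizers. We obtain one by storing a random sample of the catalog among the shared parameters.

**Theorem 2.** *Let $S\ge4db$ and $M=\min\{N,\lfloor S/(4db)\rfloor\}$. There is an $(S,db)$-model containing all linear models such that, on every separable task and for every $(K,c)$, every NCE minimizer satisfies*

$$\mathbb E[-\log\mathrm{RR}]\le\log\frac{N+1}{M+1}+\frac{16\log N}{N^2}.$$

Two conclusions follow.

1. With $S=4Ndb$, the ranking is essentially perfect. So the threshold in Corollary 1(a) is tight up to a factor $O(\log^4N)$.
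2. In the regime of Corollary 1(b), with $db\le D=d^{1+o(1)}$, the exponent is exact:
$$\inf_{\text{models}}\ \sup_{\text{separable tasks}}\ \mathbb E[-\log\mathrm{RR}]=(1-\beta+o(1))\log N .$$
The infimum is over $(S,D)$-models containing the linear models, evaluated at an NCE minimizer. For $\beta=0$, this is the value for a random ordering, to first order.

### 4.4 Self-Normalization on Random Catalogs

We now turn to likelihood, and allow any training method. We also consider a more natural task, with real queries.

In the *Gaussian task*, the embeddings $e_v\in\mathbb R^d$ are independent standard Gaussians, and the catalog is split into $T\ge2$ equal blocks. Fix $\delta\in(0,1)$, and put $\Delta=C_1\sqrt{\log N}$ and $R=4\Delta/\delta$, where $C_1$ is a large absolute constant. Independently draw a uniform item $v_i$ from each block, a uniform index $I\in[T]$, a uniform $\zeta\in[R,2R]$ and a standard Gaussian vector $\xi$. Set

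$$a_i=\frac{\zeta+\Delta\mathbf 1[i=I]}{\sqrt d},\qquad q=\sum_ia_ie_{v_i}+\Big(1-\sum_ia_i^2\Big)^{1/2}\xi,\qquad v_+=v_I .$$

The user thus has $T$ interests and acts on the strongest. We assume, for a large absolute constant $C$, that

$$d\ge\frac{CT\log N}{\delta^2},\qquad S+D\le\frac{\delta^4Nd}{CT^2\log N}.\tag{3}$$

**Theorem 3.** *Consider either the random separable task constructed for Theorem 1, with $m=T^h$, or the Gaussian task under (3), with $m=T$. In both cases, an inner-product softmax gives the target probability at least $1-1/N$, except with probability $1/N$. However, for any $(S,D)$-model whose parameters are any function of the catalog, and for all $u>0$ and $\tau\ge0$,*

$$\mathbb P\big(p_s(v_+\mid q)\ge u\big)\le\frac{2e^{2\tau}}{um}+\delta+2\,\mathbb P(|\log Z|>\tau).\tag{4}$$

*Probabilities are over both the catalog and the query.*

So a self-normalized model does little better than a uniform guess among $m$ items. In the regime of Corollary 1(b), even the weak requirement that $|\log Z|=o(\log N)$ with probability $1-o(1)$ forces a cross-entropy of at least $((1-\beta)/\nu-o(1))\log N$. This is a likelihood lower bound of the kind requested in [1], and the Gaussian case shows that hard catalogs are not rare. With $\tau=0$, (4) also applies to hierarchical softmax over any learned tree, where $z_v$ holds the path to $v$ and the parameters along it.

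Some dependence is necessary for such a bound, as the next result shows.

**Proposition 3.** *Let the query and all embeddings be independent, with known laws, and let $p(v\mid q)\propto e^{\langle q,e_v\rangle}$. There is a score that depends only on $(q,v,e_v)$ and satisfies $\mathbb E\,\mathrm{KL}(p\,\|\,p_s)\le1$ and $\mathbb E|\log Z|\le2$.*

### 4.5 Computational Complexity

On a linear model, the full softmax reads $Ndb$ parameter bits per example, and SCE reads $(K+1)db$. By Corollary 1(a), a dense network that is safe to train with NCE reads $\Omega(Nd/\log^3N)$ bits for one score. In the worst case, it therefore saves only a polylogarithmic factor over the full softmax.

## 5 Limitations

Our results concern population losses, and the constants in Theorem 1 are too large to make predictions for benchmark-sized catalogs. We report no experiments. The results do not explain the weak empirical performance of BPR, which succeeds on our tasks.

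A network that fetches parameters adaptively is charged for the whole pool it can fetch from, so we do not bound its running time. Finally, for $\nu>1$ we only place the rank exponent between $(1-\beta)/\nu$ and $1-\beta$.

## 6 Conclusion

Fixing the normalizer moves its cost into the network, and in the worst case that cost is the whole embedding table. The same architecture can therefore rank perfectly under sampled softmax and very poorly under NCE for every value on a huge hyperparameter grid. A pointwise-trained baseline, however well tuned, need not reveal what its architecture can do.

## A Proofs

### A.1 Two Lemmas

Let $f_\rho(x)=\phi(-x)+\rho\phi(x)$.

**Lemma 1.** *The function $f_\rho$ has minimum $\Psi(\rho)$, attained at $x=-\log\rho$. The function $\Psi$ is increasing and concave, $\Psi(0^+)=0$, and $y\mapsto\Psi(e^y)$ is convex. For $1/N\le\rho\le2N$:*

*(i) $\max\{\frac1N,\frac\rho{1+\rho}\}\le\Psi(\rho)\le\frac{4\rho\log N}{1+\rho}$.*

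*(ii) If $|x+\log\rho|\ge\gamma$ with $0<\gamma\le\frac12$, then $f_\rho(x)\ge\big(1+\frac{\gamma^2}{16\log N}\big)\Psi(\rho)$.*

*(iii) If $|x+\log\rho|\le1/N$, then $f_\rho(x)\le(1+N^{-2})\Psi(\rho)$.*

*Proof.* The first claims follow by differentiation, since $\Psi'(\rho)=\log(1+1/\rho)$ is positive and decreasing, and $\rho\Psi'(\rho)$ is increasing.

For the lower bound in (i), use $\Psi(1/N)\ge1/N$ and $\log(1+\rho)\ge\rho/(1+\rho)$. For the upper bound, treat $\rho\le1$ and $\rho\ge1$ separately to get
$$\Psi(\rho)\le\min\{\rho,1\}\,(1+\log(1+2N))\le\frac{2\rho}{1+\rho}\cdot2\log N .$$

Finally, $f_\rho''(x)=(1+\rho)e^x/(1+e^x)^2$ equals $\rho/(1+\rho)$ at the minimizer, and its logarithm is 1-Lipschitz. At distance $\gamma$ from the minimizer, $f_\rho-\Psi(\rho)$ therefore lies between $e^{-\gamma}$ and $e^{\gamma}$ times $\frac{\gamma^2}2\frac\rho{1+\rho}$. Together with (i) and convexity, this gives (ii) and (iii). ∎

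Since $\lambda\phi(s'_v)\le e^{s_v-c}$, items with very low scores contribute little to (1):

$$\sum_{v:\ s_v\le c+1-2N}\lambda\phi(s'_v)\le Ne^{1-2N}\le N^{-3}.\tag{5}$$

Both of our hard tasks have the following form. There is a hidden random variable $x$. Each draw produces a query $q$, distinct *candidates* $v_1,\dots,v_m$, and an index $I\sim\pi$ independent of $x$. The target is $v_I$. The model parameters are functions of $x$.

The *view* of candidate $i$ is $O_i=(q,v_i,w,z_{v_i})$, and it determines $s_{v_i}$. Let $P_i$ be its law and $P_i^+$ its law given $I=i$, both including the randomness of $x$. Call the task *$\delta$-opaque* if $\mathrm{TV}(P_i,P_i^+)\le\delta$ for every $i$. For this it suffices that, for each $i$, the laws of $O_i$ given $I=j$, for $j\in[m]$, all lie within $\delta/2$ of a single law.

For the next lemma, split $[m]$ into $J$ equal classes, and let $\pi_i\propto2^{j/J}$ on class $j$. Then $\frac1{2m}\le\pi_i\le\frac2m$. Put

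$$\rho_i=\lambda/\pi_i\in[1/N,2N],\qquad L_0=\sum_i\pi_i\Psi(\rho_i).$$

**Lemma 2.** *Let $\delta=1/(4032J^4\log N)$. Let $(K,c)$ be a function of $x$ that is recorded in every $z_v$. If the task is $\delta$-opaque and $L_{K,c}(s_\theta)\le(1+\delta)L_0$ for every $x$, then $\mathbb P(r_+\le m/(2J))\le3/J$, where the probability includes $x$.*

*Proof.* Put $\gamma=1/(3J)$ and $\eta=\gamma^2/(16\log N)$, so that $\delta=\eta/(28J^2)$. Call candidate $i$ *bad* if $|s_{v_i}-c-\log\pi_i|\ge\gamma$, that is, if $|s'_{v_i}+\log\rho_i|\ge\gamma$.

Let $\omega_i=\pi_i\Psi(\rho_i)/L_0$. These weights sum to 1 and are functions of $K$, hence of any view. As $\pi$ increases, $\pi\Psi(\lambda/\pi)$ increases and $\Psi(\lambda/\pi)$ decreases. So any two weights differ by at most a factor 2, and $\frac1{2m}\le\omega_i\le\frac2m$.

Let $\mu_i=\min(P_i,P_i^+)$, a measure of mass at least $1-\delta$. Drop the non-candidates from (1), divide by $L_0$ and average over $x$. As $\phi\ge0$, Lemma 1(ii) gives

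$$\begin{aligned}1+\delta&\ge\sum_i\Big[\int\frac{\pi_i}{L_0}\phi(-s'_{v_i})\,dP_i^++\int\frac{\pi_i\rho_i}{L_0}\phi(s'_{v_i})\,dP_i\Big]\\&\ge\sum_i\int\omega_i\big(1+\eta\mathbf 1[i\text{ bad}]\big)\,d\mu_i\\&\ge1-2\delta+\frac\eta{2m}\sum_i\mu_i(i\text{ bad}).\end{aligned}$$

Hence the averages over $i$ of $P_i(i\text{ bad})$ and of $P_i^+(i\text{ bad})$ are both at most $6\delta/\eta+\delta\le1/(4J^2)$. Consequently:

- the target is bad with probability at most $1/(2J^2)$;
- at least $m/(2J)$ candidates are bad with probability at most $1/(2J)$, by Markov's inequality;
- the target lies in the top class with probability at most $2/J$.

These probabilities sum to at most $3/J$. Outside the three events, more than $m/(2J)$ top-class candidates are not bad. Each of them strictly outscores the target, because $(\log2)/J>2\gamma$. ∎

### A.2 Proof of Proposition 1

Multiply the separating embeddings by $N$. This gives a linear model in which the target leads by at least $N$. Its CE loss is at most $Ne^{-N}$. Any scorer has $\ell_{\rm CE}\ge\log2$ when $r_+>1$, which proves the claim for CE.

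For SCE, let $n_+$ count the negatives equal to $v_+$. Every scorer has $\ell_{\rm SCE}\ge\log(1+\alpha n_+)$, and our linear model exceeds this by at most $\alpha Ke^{-N}$.

Suppose that $r_+>1$. With probability at least $1/N$, the first negative differs from $v_+$ and scores at least as high. Then $n_+\le K-1$, and the excess is at least
$$\log\Big(1+\frac\alpha{1+\alpha n_+}\Big)\ge\log\Big(1+\frac1K\Big)\ge\frac1{2K}.$$
So $\mathbb P(r_+>1)/(2KN)\le\alpha Ke^{-N}$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

**Items.** Let $G$, $n$ and $B$ be the least powers of two with

$$G\ge1+S/D,\qquad n\ge72D/(d\delta^2),\qquad B\ge4h/\delta .$$

Put $d'=\lfloor d/2\rfloor\ge d/3$. By (2), $G(TnB)^h\le N$. The items are the tuples

$$v=\big(\kappa;\,(i_a,g_a,y_a)_{a\in[h]}\big)\in[G]\times([T]\times\mathbb Z_n\times\mathbb Z_B)^h,$$

together with dummy items that bring the total to $N$. The hidden key $x$ has independent uniform entries $x(\kappa,t,a,i,g)\in\mathbb Z_B$, indexed by $[G]\times[d']\times[h]\times[T]\times\mathbb Z_n$.

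**Queries.** Identify $[m]$ with $[T]^h$, and let $\pi$ be as in Lemma 2. Draw $I=(I_a)_a\sim\pi$. Independently and uniformly, draw a cluster $\kappa\in[G]$, a topic $t\in[d']$, indices $g_{a,i}\in\mathbb Z_n$ and shifts $\zeta_a\in\{0,\dots,B-2\}$. For each *slot* $(a,i)\in[h]\times[T]$, set

$$y_{a,i}=x(\kappa,t,a,i,g_{a,i})+\zeta_a+\mathbf 1[i=I_a]\pmod B .$$

The candidate with index $\mathbf i=(i_a)_a$ is $v_{\mathbf i}=(\kappa;(i_a,g_{a,i_a},y_{a,i_a})_a)$.

The query lists $\kappa$ and all pairs $(g_{a,i},y_{a,i})$ in binary, using entries $\pm1$. This takes $\log_2G+hT\log_2(nB)\le T\log_2N\le d/2$ coordinates. A further $d'$ coordinates encode $t$ as a one-hot vector, and the rest are zero.

**Linear scores.** Let $\chi_v\in\{-1,0,1\}^d$ contain the code of the item's own $\kappa$, the code of $(g_a,y_a)$ in slot $(a,i_a)$ for each $a$, and zeros elsewhere. For dummies, let $\chi_v=0$. Put $\ell=\log_2G+h\log_2(nB)\le\log_2N$.

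Then $\ell-\langle q,\chi_v\rangle$ is 0 for candidates and at least 2 for all other items. Because $t$ is one-hot, every function

$$\psi(t,v)-\Lambda\,(\ell-\langle q,\chi_v\rangle)\tag{6}$$

has the form $\langle q,e_v\rangle$, where the entries of $e_v$ are $0$, $\pm\Lambda$ and $\psi(t,v)-\Lambda\ell$.

**The task is separable.** In (6), take $\Lambda=hB\le B^h\le N$ and

$$\psi(t,v)=\sum_a\big((y_a-x(\kappa,t,a,i_a,g_a))\bmod B\big),$$

with $\psi=0$ for dummies. Non-candidates get negative scores. Candidate $\mathbf i$ gets $\sum_a\zeta_a+|\{a:i_a=I_a\}|$, which is uniquely maximized at $\mathbf i=I$. All entries are integers of absolute value at most $N^2$.

**Some linear model has loss at most $(1+\delta/3)L_0$.** In (6), take $\Lambda=N$. Let $\psi(t,v)$ be $c+\log\pi_{(i_a)_a}$, or $c$ for dummies, rounded to a multiple of $1/N$. All entries have absolute value at most $N^3$.

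By Lemma 1(iii), the candidates contribute at most $(1+N^{-2})L_0$. By (5) and Lemma 1(i), the other items contribute at most $N^{-2}L_0$. The claim follows from $\delta\ge4/B\ge4/N$.

**Lemma 3.** *If $w$ has $S$ bits and each $z_v$ has $2D$ bits, this task is $\delta$-opaque, however the parameters depend on $x$.*

*Proof.* Fix $\mathbf i$, and condition on $I=\mathbf j$. First let $\zeta$ be uniform on all of $\mathbb Z_B^h$. This changes the law by at most $h/B\le\delta/4$ in total variation.

Now $y^\circ=(y_{a,i_a})_a$ is uniform and independent of $(x,\kappa,t,g)$. For $i\ne i_a$,

$$y_{a,i}=y_{a,i_a}+Y_{a,i}+\mathbf 1[i=j_a]-\mathbf 1[i_a=j_a],$$

where

$$Y_{a,i}=x(\kappa,t,a,i,g_{a,i})-x(\kappa,t,a,i_a,g_{a,i_a}).$$

Put $U=(\kappa,t,g,y^\circ,w,z_{v_{\mathbf i}})$. The law of $(U,Y)$ does not depend on $\mathbf j$. The view is a fixed function of $U$ and of a translate of $Y$, and only the translation depends on $\mathbf j$. If $Y$ were uniform and independent of $U$, the view would thus have the same law for every $\mathbf j$. By Pinsker's inequality, it remains to prove

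$$h(T-1)\log B-H(Y\mid U)\le\delta^2/8.\tag{7}$$

Condition on $y^\circ$ and $(g_{a,i_a})_a$. Then $v_{\mathbf i}$ is determined by $\kappa$. Let $W$ consist of $w$ and the parameters of these $G$ possible items. It is a function of $x$ with at most $S+2DG\le3DG$ bits.

Generate the remaining indices as $g_{a,i}=g'_{a,i}+r$, where $g'$ is uniform and $r\in\mathbb Z_n$ is an independent uniform shift. Condition on $g'$ as well. As $(\kappa,t,r)$ ranges over its $Gd'n$ values, the vectors $Y(\kappa,t,r)$ are independent and uniform. Indeed, each of their coordinates contains a key entry, with $i\ne i_a$, that appears in no other coordinate. Subadditivity of entropy gives

$$\sum_{\kappa,t,r}H\big(Y(\kappa,t,r)\mid W\big)\ge Gd'n\cdot h(T-1)\log B-3DG\log2 .$$

The triple $(\kappa,t,r)$ is uniform and independent of $x$. Together with $W$ and the conditioned variables, it determines $U$. So the left side of (7) is at most $3D/(d'n)\le\delta^2/8$. ∎

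**Proof of Theorem 1.** Suppose that no key works. For each $x$, choose $(K,c)\in\Gamma$ and $\theta$ that meet the condition on the loss but have $\mathbb P(r_+\le m/(2J))>3/J$. Their loss is at most $(1+\delta/3)^2L_0\le(1+\delta)L_0$.

Append the index of $(K,c)$ in $\Gamma$ to every $z_v$, which takes $D$ more bits. By Lemma 3 the task is $\delta$-opaque. By Lemma 2 the probability above, averaged over $x$, is at most $3/J$. This is a contradiction. ∎

**Proof of Corollary 1.** For (a), take $h=1$, $J=\max\{4,\lceil3/\varepsilon\rceil\}$ and $T=2Jk$. The second condition in (2) becomes $Nd\ge2304\,T(S+D)/\delta^3$.

For (b), take $J=\lceil\log N\rceil$, and let $T$ be the largest multiple of $J$ not exceeding $d/(2\log_2N)$. Then $T=d^{1-o(1)}$. For $h\le\log N$, the base of the power in (2) is at most $d^{\nu+o(1)}$. Since $\log N/\log d\to\infty$, condition (2) holds for an integer
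$$h=(1-\beta-o(1))\frac{\log N}{\nu\log d}.$$
This gives $T^h/(2J)=N^{(1-\beta)/\nu-o(1)}$. ∎

### A.4 Proof of Proposition 2 and Theorem 2

As $\phi$ is nonnegative and increasing, $\sum_v\phi(s'_v)\ge r_+\phi(s'_{v_+})$. The integrand of (1) is therefore at least $f_{\lambda r_+}(s'_{v_+})\ge\Psi(\lambda r_+)$. Jensen's inequality for $y\mapsto\Psi(e^y)$ proves Proposition 2.

For Theorem 2, let $z_v$ store an embedding $e_v$. Let $w$ store $M$ embeddings with their item IDs, one $b$-bit number $a$, and a switch. This takes at most $4Mdb\le S$ bits.

With the switch off, the score is $\langle q,e_v\rangle$. With the switch on, item $v$ *passes* if the pair $(\langle q,e_v\rangle,v)$ is lexicographically at least as large as the pair of every stored item. Passing items get score $a$, and the others get $-3N$.

Given a separable task, use its separating embeddings, so that the target always passes. If the $M$ stored items form a uniformly random subset, the expected number of passing items is $r=(N+1)/(M+1)$ for each query. Fix a subset for which the average over queries is at most $r$.

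Let $a$ be $c-\log r$, rounded, and put $\rho=\lambda r\in[1/N,N]$. By Lemma 1 and (5), the loss is at most $(1+2N^{-2})\Psi(\rho)$. For $\epsilon=16N^{-2}\log N\le1$, concavity and Lemma 1(i) give

$$\Psi((1+\epsilon)\rho)-\Psi(\rho)\ge\epsilon\rho\,\Psi'(2\rho)\ge\frac{\epsilon\rho}{1+2\rho}\ge\frac{\epsilon\,\Psi(\rho)}{8\log N}=\frac{2\Psi(\rho)}{N^2}.$$

So every minimizer has loss at most $\Psi((1+\epsilon)\lambda r)$. Proposition 2 now yields $\mathbb E\log r_+\le\log r+\epsilon$. ∎

### A.5 Proof of Theorem 3

**Opacity implies (4).** If $p_s(v_+\mid q)\ge u$ and $|\log Z|\le\tau$, then $e^{s_{v_+}}\ge ue^{-\tau}$. By opacity,

$$\mathbb P(e^{s_{v_+}}\ge ue^{-\tau})\le\delta+\mathbb E\sum_i\pi_i\mathbf 1[e^{s_{v_i}}\ge ue^{-\tau}].$$

The sum is always at most 1. When $Z\le e^\tau$, it has at most $e^{2\tau}/u$ nonzero terms, each at most $2/m$. This proves (4).

For the separable task, Lemma 3 and the linear model of Section A.2 now give both claims. It remains to treat the Gaussian task.

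**The softmax succeeds.** By (3), $\sum_ia_i^2\le9TR^2/d\le\frac12$. Condition on $\zeta$, $I$ and the chosen items. For a non-candidate $v$, the query is a standard Gaussian independent of $e_v$. For a candidate, $q-a_ie_{v_i}$ is Gaussian with covariance $(1-a_i^2)\mathrm{Id}$ and is independent of $e_{v_i}$.

Apply Bernstein's inequality for sub-exponential variables to these inner products and to $\|e_{v_i}\|^2$, using $d\ge\log N$, and take a union bound. With probability at least $1-1/N$, every $\langle q,e_v\rangle/\sqrt d$ is within $C_0\sqrt{\log N}$ of its mean, for an absolute constant $C_0$. The means are $\zeta+\Delta$ for the target, $\zeta$ for the other candidates, and 0 otherwise.

Take $C_1\ge2C_0+1$. The scores $2\sqrt{(\log N)/d}\,\langle q,e_v\rangle$ then give the target a lead of at least $2\log N$, and hence probability at least $1-1/N$.

**The task is opaque.** Fix $i$, and condition on $I=j$, on $v_i$ and on $e_{v_i}$. Let $W=(w,z_{v_i})$ and $X=(e_{v_l})_{l\ne i}$. As in Lemma 3, generate the other indices with a common uniform cyclic shift inside their blocks. The $N/T$ shifts select disjoint, hence independent, tuples of embeddings. The mutual information between $X$ and $W$ is therefore at most $T(S+D)/N$.

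Talagrand's inequality [18] states that $W_2^2(\mu,\mathcal N)\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N)$ for the standard Gaussian law $\mathcal N$ in any dimension, where $W_2$ is the quadratic Wasserstein distance. Apply it to the law of $X$ given $W$. It couples $X$ with a standard Gaussian $X'$, independent of $(v_i,e_{v_i},W,\zeta)$, such that

$$\mathbb E\|X-X'\|^2\le2T(S+D)/N .$$

Replace $X$ by $X'$ in the query. Given everything except $\xi$, the old and new queries are Gaussians with the same isotropic variance, which is at least $\frac12$. Their expected KL divergence is at most

$$\mathbb E\Big\|\sum_{l\ne i}a_l(X_l-X'_l)\Big\|^2\le\frac{9TR^2}d\cdot\frac{2T(S+D)}N\le\frac{\delta^2}8,$$

by Cauchy–Schwarz and (3). So the replacement changes the law of the view by at most $\delta/4$.

The new query is $a_ie_{v_i}+\sqrt{1-a_i^2}\,\xi'$, where $\xi'$ is a standard Gaussian independent of $(v_i,e_{v_i},W,\zeta)$. The view now depends on $j$ only through the law of $\sqrt d\,a_i$. This law is uniform on $[R,2R]$ or on its translate by $\Delta$, and these two laws are at distance $\Delta/R=\delta/4$. Thus all conditional laws of $O_i$ lie within $\delta/2$ of a single law. ∎

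### A.6 Proof of Proposition 3

Fix $q$, write $p_v=p(v\mid q)$, and define the score by $e^{s_v}=\mathbb E[p_v\mid e_v]$. Then $\mathbb EZ=1$.

Add independent standard Gumbel variables to the numbers $\langle q,e_v\rangle$. This gives independent variables $Y_v$ with continuous distribution functions $F_v$. Let $A_v$ indicate that $Y_v$ is the largest, and put $g_v=\prod_{v'\ne v}F_{v'}(Y_v)$.

By the Gumbel-max identity, $A_v$ has mean $p_v$ given the catalog. Also $g_v=\mathbb E[A_v\mid e_v,Y_v]$, so $g_v$ has mean $e^{s_v}$ given the catalog. Joint convexity of $x\log(x/y)$ yields

$$\mathbb E\sum_vp_v\log\frac{p_v}{e^{s_v}}\le\mathbb E\sum_vA_v\log\frac1{g_v}\le\mathbb E\Big[-\log\prod_vF_v\big(\max_{v'}Y_{v'}\big)\Big]=1,$$

because the last product is uniform on $[0,1]$.

The left side equals $\mathbb E[\mathrm{KL}(p\,\|\,p_s)-\log Z]$. Since $\mathbb E\log Z\le0$ and $\mathrm{KL}\ge0$, both $\mathbb E\,\mathrm{KL}$ and $-\mathbb E\log Z$ are at most 1. Finally, $|\log Z|\le2Z/e-\log Z$, so $\mathbb E|\log Z|\le2$. ∎
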